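# A Sharp Frequency Cutoff for In-Context Learning of Representations with Nonlinear Feedforward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that reads a random walk on a graph arranges its hidden representations into a drawing of that graph. Yang, Tanaka and Hu (2025) explain this by a low-frequency bias of attention, and argue that well-conditioned feedforward networks (FFNs) leave the bias intact. We ask which geometries their layer-wise process can converge to when the FFNs are well conditioned and nonlinear. We first show that their formal hypothesis forces the FFNs to be affine whenever the drawing distinguishes the words. We then answer the question exactly for all geometries with distinct points on bipartite graphs, which include square grids, hexagonal lattices and even rings. The answer depends on the geometric mean $\bar\mu$ of the attention eigenvalues, not on a spectral gap. The threshold condition number at which a pattern of eigenvalue $\mu$ can attract a positive-measure set of embeddings is $\max\{1,\bar\mu/\mu\}$. The lower bound holds on every graph. On rings of $c=2^s$ words, one network with condition number $1+O(1/c)$ can take given generic embeddings to frequency about $c/4$, whichever ring appears in the prompt.

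## 1 Introduction

Park et al. (2025) found that a pre-trained language model, prompted with a random walk on a graph of words, develops representations that display the graph. Yang, Tanaka and Hu (2025), henceforth YTH, derived this from a double convergence. As the context grows, each word acquires a latent representation. As the depth grows, attention averages these representations over the graph until the lowest frequencies dominate.

The second step is a power iteration with an FFN inserted after every multiplication. YTH argue that FFNs are harmless when well conditioned, because they act on each word separately. They formalize this through *great mappings*, but their only examples are linear. This raises a question:

> *If the FFNs are nonlinear and have condition number at most $\kappa$, which geometries can the layer-wise process converge to?*

One might expect only low frequencies when $\kappa$ is close to $1$. The actual answer comes from two opposing effects.

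1. **Volume contraction.** A limit that attracts a positive-measure set of embeddings must shrink its volume. Attention shrinks volume by a factor $\bar\mu$ per coordinate. To sustain a pattern of eigenvalue $\mu$, the FFN must stretch some distances by $1/\mu$, and hence all distances by at least $1/(\kappa\mu)$. This forces $\kappa\ge\bar\mu/\mu$.
2. **Frequency mixing.** A nearly isometric map can rotate small neighborhoods of different words by unrelated angles. Such rotations move a perturbation from one frequency to another. We show that on bipartite graphs they can make every perturbation decay at the average rate $\bar\mu$, so volume is the only obstruction to stability.

Our contributions are the following.

1. We prove that great mappings are affine when the retained eigenvectors separate the words (Section 4).
2. We prove a frequency cutoff for every graph and all well-conditioned nonlinear FFNs. On bipartite graphs, we determine the exact condition number needed for each limit geometry with distinct points (Section 5.1).
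3. On rings, we show that these limits can be reached from given generic embeddings by a network that does not depend on the ring (Section 5.2).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the results, and Section 6 interprets them. All proofs are in the appendices.

## 2 Background

**Spectral Bias of Deep Propagation.** Oono and Suzuki (2020) proved convergence of ReLU graph networks to the top eigenspace of the propagation matrix, and Zhang et al. (2025) treat more general activations. In our setting that eigenspace consists of constants, so these results do not describe the centered geometry. For linear graph convolutions with symmetric weights, Di Giovanni et al. (2023) determine when the lowest or the highest frequency dominates. Theorem 2 of YTH, the closest result to ours, gives low-frequency dominance under great mappings.

**Patterns Created by Nonlinearity.** Epping et al. (2024) identify a non-collapsing phase of wide random graph networks. Turan et al. (2026) show that odd activations create stable patterns along the leading eigenvector, and they select other frequencies by changing the graph filter. Bodnar et al. (2022) escape smoothing by building linear maps, including rotations, into the propagation itself. We keep the low-pass filter fixed and ask what the FFNs alone can select. We know of no earlier sharp threshold for this problem.

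**Stabilization by Rotation.** A linear differential equation of negative trace can be stabilized by adding a skew-symmetric term (Crauel, Damm and Ilchmann, 2007). Bochi and Morris (2015) show that, in the absence of a dominated splitting, small perturbations of a set of matrices bring its least growth rate down to the determinant bound. These results allow matrices that mix all coordinates, whereas an FFN cannot mix different words. We borrow from Bochi and Morris the device of equalizing singular values through a product $\Pi R\Pi$. The new step is to build $R$ from attention and word-wise operations. We realize the rotations by slow logarithmic spirals, a classical source of near-isometries (John, 1961; Freedman and He, 1988).

## 3 Preliminaries

The vocabulary is $[c]=\{1,\dots,c\}$ with $c\ge3$, and the hidden dimension is $d\ge2$. A **geometry** is a matrix $Z\in\mathbb R^{c\times d}$ whose row $z_x$ represents word $x$. It is **separating** if its rows are distinct. Maps of $\mathbb R^d$ act on geometries row by row. We write $\mathbf 1$ for the all-ones vector and $\odot$ for the entrywise product.

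### 3.1 Data Generation

The prompt is a simple random walk on a connected loopless graph $\mathcal G$ on $[c]$, with stationary distribution $\boldsymbol\pi=(\pi_x)$. Following YTH, give each edge $xy$ the weight $w_{xy}=\pi_x\pi_y$. Let $D$ be the degree matrix of $W=(w_{xy})$, and put $P=D^{-1}W$ and $\nu_x=D_{xx}/\operatorname{tr}D$.

The matrix $P$ is self-adjoint for the norm $\|f\|_\nu^2=\sum_x\nu_x|f_x|^2$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_c\ge-1$, listed from low frequency to high.

### 3.2 Model Architecture

We study the recursion for latent representations that YTH obtain in the long-context limit (their Theorem 1 and Appendix B), with the same attention weights in each layer:

$$
Z^{(0)}=B,\qquad Z^{(\ell+1)}=\sigma^{(\ell)}\big(KZ^{(\ell)}\big),\qquad K=\rho_AI+\rho_BP+\rho_O\mathbf 1\boldsymbol\pi^\top. \tag{1}
$$

Here $B$ holds the word embeddings. The attention sink of YTH adds a common vector to all rows. We take the sink to be a fixed start token, so this vector can be absorbed into $\sigma^{(\ell)}$. Absorbing a scalar as well, we normalize $\rho_A+\rho_B+\rho_O=1$.

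We assume $\rho_A>\rho_B>0$ and $\rho_O\ge0$. A residual connection, which adds $1$ to $\rho_A$ before normalization, makes the first inequality automatic. The eigenvalues of $K$ are then positive:

$$\mu_1=1,\qquad \mu_i=\rho_A+\rho_B\lambda_i\quad(i\ge2).$$

Their geometric mean is

$$\bar\mu=(\det K)^{1/c}.$$

The variance of a geometry is $\|Z\|_*^2=\frac12\sum_{x,y}\nu_x\nu_y|z_x-z_y|^2$. When it is nonzero, the **gain** of $Z$ is

$$g(Z)=\|KZ\|_*/\|Z\|_*.$$

Thus $g(Z)^2$ is the average of $\mu_2^2,\dots,\mu_c^2$, weighted by the variance at each frequency. A **mode** is a nonzero geometry with $PZ=\lambda_iZ$ for some $i\ge2$. Its gain is $\mu_i$, and $KZ$ is a translate of $\mu_iZ$.

**Definition 1.** An **FFN** is a $C^1$ map $\sigma:\mathbb R^d\to\mathbb R^d$ whose Jacobians have all their singular values in one compact subinterval of $(0,\infty)$. Let $[m(\sigma),M(\sigma)]$ be the smallest such interval, and put $\operatorname{cond}\sigma=M(\sigma)/m(\sigma)$. A **$\kappa$-network** is a sequence of FFNs with $\operatorname{cond}\sigma^{(\ell)}\le\kappa$ for all $\ell$.

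By Hadamard's global inverse function theorem, an FFN is a diffeomorphism of $\mathbb R^d$. Consequently

$$m(\sigma)|z-z'|\le|\sigma(z)-\sigma(z')|\le M(\sigma)|z-z'|.$$

So when $\kappa$ is close to $1$, each FFN nearly preserves all ratios of distances in the whole space.

### 3.3 Methodology Outline

The lower bounds follow the volume of a set of embeddings through the layers. The constructions treat the values and the derivatives of an FFN separately. Its values at the rows of $KZ$ decide whether $Z$ is a fixed point, and its derivatives there decide whether $Z$ attracts. We show that the derivatives can be rotated freely at an arbitrarily small cost in conditioning. This reduces stability to a problem about products of matrices.

## 4 Great Mappings Are Affine

Let $E\subseteq\mathbb R^c$ be spanned by $\mathbf 1$ and the eigenvectors of $P$ that are to be retained. Let the columns of $Y$ be an orthonormal basis of $(D^{1/2}E)^\perp$. Theorem 2 of YTH assumes, among other things, that each $\sigma^{(\ell)}$ is great with respect to $Y$ on all inputs. This means that for some $\gamma_1,\gamma_2>0$,

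$$
\gamma_1\|Y^\top D^{1/2}Z\|\le\|Y^\top D^{1/2}\sigma(Z)\|\le\gamma_2\|Y^\top D^{1/2}Z\|\qquad\text{for all }Z. \tag{2}
$$

**Theorem 1.** *Suppose that $E\ne\mathbb R^c$, and that any two words are distinguished by some function in $E$. Then every continuous map satisfying (2) is affine.*

The hypothesis holds whenever the retained eigenvectors draw the words at distinct points and some eigenvector is discarded. In that case the theorem of YTH covers only affine FFNs.

## 5 Layer-wise Convergence with Nonlinear FFNs

Every mode is a fixed point of (1) for a suitable similarity $\sigma$, but such a fixed point is unstable. We therefore count a limit only if it attracts a non-negligible set of embeddings.

**Definition 2.** A geometry $Z$ of nonzero variance is a **robust limit** of a network if $Z^{(\ell)}\to Z$ for a set of embeddings $B$ of positive Lebesgue measure. Its **price** $\kappa(Z)$ is the infimum of the $\kappa$ for which it is a robust limit of some $\kappa$-network, with $\inf\emptyset=\infty$.

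### 5.1 Main Results

The first result is the part of the low-frequency bias that survives nonlinearity. It requires no spectral gap, and part (i) does not require convergence.

**Theorem 2.** *For every graph and every $\kappa$-network, the following hold.*

*(i) For almost every $B$,*

$$\liminf_{L\to\infty}\Big(\prod_{\ell<L}g(Z^{(\ell)})\Big)^{1/L}\ge(\bar\mu/\kappa)^{c/(c-1)}.$$

*(ii) Every robust limit $Z$ satisfies $g(Z)\ge\bar\mu/\kappa$.*

Our main theorem shows that this cutoff is sharp, and gives the price of every separating geometry.

**Theorem 3.** *Let $\mathcal G$ be bipartite and let $Z$ be separating. Then*

$$
\kappa(Z)=\inf\Big\{\max\{\operatorname{cond}\sigma,\ \bar\mu M(\sigma)\}\ :\ \sigma\text{ is an FFN with }\sigma(KZ)=Z\Big\}. \tag{3}
$$

*In particular, a separating mode of gain $\mu$ has price*

$$\kappa(Z)=\max\{1,\ \bar\mu/\mu\}.$$

*For every $\kappa>\kappa(Z)$, some $\kappa$-network that is periodic in the layer index attracts a neighborhood of $Z$ at an exponential rate.*

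The right side of (3) involves a single layer and no dynamics. The term $\operatorname{cond}\sigma$ is the cost of undoing one round of attention on $Z$. Stability adds only the term $\bar\mu M(\sigma)$.

For other graphs, and for modes with coincident points, we have an upper bound of the same form. Partition the words into classes according to their position in $Z$. Let $\beta(Z)$ be the largest value of $\|Kf\|_\nu/\|f\|_\nu$ over nonzero $f\in\mathbb R^c$ supported on one class.

**Theorem 4.** *On every graph, a mode $Z$ of gain $\mu$ satisfies $\kappa(Z)\le\max\{1,\beta(Z)/\mu\}$. If $\rho_O=0$ and adjacent words have different positions in $Z$, then $\beta(Z)\le\sqrt{\rho_A^2+\rho_B^2}$.*

### 5.2 One Network for All Rings

The networks in Theorem 3 depend on the graph and attract embeddings near $Z$. In in-context learning, the embeddings and FFNs are fixed before the graph is chosen. On long rings, meeting this requirement costs almost nothing.

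On a ring, frequency $k$ has gain $\mu(k)=\rho_A+\rho_B\cos(2\pi k/c)$. The *star polygon of frequency $k$* places the $j$-th word along the ring at $(\cos(2\pi kj/c),\sin(2\pi kj/c),0,\dots,0)$.

**Theorem 5.** *Let $\rho_O=0$, let $c\ge8$ be a power of two, and let $k$ be odd with $1\le k<c/2$. Suppose that*

$$
\kappa>\max\Big\{\frac{\bar\mu}{\mu(k)},\ 1+\frac{4\pi\rho_B}{c(\rho_A-\rho_B)}\Big\}. \tag{4}
$$

*For almost every $B$, there are a $\kappa$-network and a neighborhood of $B$ with the following property. For every ring on $[c]$ and all embeddings in that neighborhood, $Z^{(\ell)}$, centered and scaled to unit variance, converges to a star polygon of frequency $k$ for that ring.*

By Theorem 2(i), this conclusion requires $\kappa\ge\bar\mu/\mu(k)^{1-1/c}$, even for one known ring. Since also $\kappa\ge1$, condition (4) is sharp up to a factor $1+O(1/c)$ for fixed attention weights.

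## 6 Discussion of the Results

### 6.1 Why a Geometric Mean?

On a ring the mechanism is explicit. Identify $\mathbb R^2$ with $\mathbb C$, and let $J$ multiply the perturbation of the $j$-th word by $e^{2\pi ij/c}$. Then $J$ shifts each Fourier frequency by one. In $c$ layers a perturbation visits every frequency once, so

$$(JK)^c=(\det K)I.$$

Attention therefore shrinks perturbations at rate $\bar\mu$, while it shrinks the pattern itself at rate $\mu$. If $\mu>\bar\mu$, the perturbations disappear relative to the pattern, including those that began at the lowest frequency.

### 6.2 Where Is the Cutoff?

Let $\rho_O=0$. The arithmetic mean of the eigenvalues of $K$ is $\rho_A$, so $\bar\mu<\rho_A$. On a bipartite graph, every separating mode with $\lambda\ge0$ therefore has price $1$.

On long rings, $\bar\mu$ tends to $\frac12\big(\rho_A+\sqrt{\rho_A^2-\rho_B^2}\big)$. This puts the cutoff between frequencies $c/4$ and $c/3$.

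Affine FFNs behave differently. One affine layer multiplies the ratio of the amplitudes at frequencies $k$ and $1$ by at most $\kappa\mu(k)/\mu(1)$. To make frequency $k\approx c/4$ dominate from generic embeddings, affine FFNs need $\kappa\ge1+\rho_B/\rho_A-o(1)$. Nonlinear FFNs need only $1+O(1/c)$.

### 6.3 Can the Grid Picture Disappear?

Take the $4\times4$ grid with $\rho_O=0$. Its usual drawing has eigenvalue $\sqrt{11/21}\approx0.72$. Consider a function that is odd under both axis reflections, with values $a,b,b'$ on the corner, side and inner words of one quadrant. It is an eigenvector of $P$ when

$$\lambda a=b,\qquad 9\lambda b=2a-3b+4b',\qquad 14\lambda b'=6b-8b'.$$

One solution has $\lambda=(1+\sqrt{57})/21\approx0.41$ and $(a,b,b')\approx(1,0.41,0.18)$. Adjacent words receive different values, and $\mu^2\ge\rho_A^2+\rho_B^2$ once $\rho_A\ge1.03\rho_B$. By Theorem 4, this saddle pattern is then a robust limit for FFNs whose condition number is arbitrarily close to $1$. The coordinates of the grid drawing vanish in this limit.

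### 6.4 What Does This Say About Trained Models?

Our constructions are worst-case ones. The FFNs are smooth maps with no bound on the width needed to implement them, and the attracted neighborhoods can be very small. We do not claim that trained models use this mechanism.

The results show that structured attention and good conditioning do not suffice to explain the observed drawings. An explanation must use a further property of trained FFNs, such as agreement of their Jacobians across words.

## 7 Summary

With nonlinear FFNs, the low-frequency bias that conditioning alone guarantees is a cutoff at gain $\bar\mu/\kappa$. No geometry of smaller gain is a robust limit. On a bipartite graph, every separating mode of larger gain is a robust limit of some $\kappa$-network, for any $\kappa>1$.

For non-bipartite graphs and for modes with coincident points, Theorems 2 and 4 give bounds that we have not matched. It also remains open what it costs to reach a limit from given embeddings on a general graph.

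## A Proof of Theorem 1

We use a smoothing argument familiar from Leshno et al. (1993).

A generic element of $E$ is injective on $[c]$. If $E$ were closed under entrywise squaring, polarization would make it closed under products. It would then contain all polynomials in an injective function, and so equal $\mathbb R^c$. Hence there are $f\in E$ and $a\perp E$ with $\sum_xa_xf_x^2\ne0$.

By the upper bound in (2), if the columns of $Z$ lie in $E$, so do those of $\sigma(Z)$. Taking $z_x=p+tf_xu$ gives

$$\sum_xa_x\,\sigma(p+tf_xu)=0\qquad\text{for all }p,u\in\mathbb R^d,\ t\in\mathbb R.$$

The same identity holds for every mollification $\tilde\sigma$ of $\sigma$. Differentiating twice at $t=0$ gives

$$\Big(\sum_xa_xf_x^2\Big)\nabla^2\tilde\sigma(p)[u,u]=0.$$

So every mollification is affine, and so is their locally uniform limit $\sigma$. ∎

## B Proof of Theorem 2

Write $m_\ell,M_\ell$ for the constants of $\sigma^{(\ell)}$, and $T_L$ for the diffeomorphism $B\mapsto Z^{(L)}$. On $\mathbb R^{c\times d}$, multiplication by $K$ has determinant $\bar\mu^{cd}$. For every measurable set $\mathcal B$, the change of variables formula gives

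$$
\operatorname{vol}T_L(\mathcal B)\ge\Big(\prod_{\ell<L}m_\ell\bar\mu\Big)^{cd}\operatorname{vol}\mathcal B. \tag{5}
$$

**(i)** Nonzero variance is preserved by $K$ and by FFNs, so all the gains are defined for almost every $B$. Fix a ball of embeddings and a number $0<\theta<(\bar\mu/\kappa)^{c/(c-1)}$. Let $\mathcal B_L$ be the part of the ball on which $\prod_{\ell<L}g(Z^{(\ell)})\le\theta^L$, and put $\Lambda_L=\prod_{\ell<L}M_\ell$. Constants $C$ below do not depend on $L$.

Since $K$ is stochastic, $T_L$ is $\Lambda_L$-Lipschitz for the maximum row norm. So the first rows of the geometries in $T_L(\mathcal B_L)$ lie in a ball of radius $C\Lambda_L$.

The pairwise formula for the variance gives $\|Z^{(\ell+1)}\|_*\le M_\ell\, g(Z^{(\ell)})\|Z^{(\ell)}\|_*$. So in each of these geometries, every other row is within $C\Lambda_L\theta^L$ of the first. Therefore

$$\operatorname{vol}T_L(\mathcal B_L)\le C\Lambda_L^{cd}\,\theta^{(c-1)dL}.$$

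Combining this with (5) and $m_\ell\ge M_\ell/\kappa$ yields

$$\operatorname{vol}\mathcal B_L\le C\big(\theta^{c-1}(\kappa/\bar\mu)^c\big)^{dL},$$

which is summable in $L$. By the Borel–Cantelli lemma, almost every point of the ball lies in only finitely many $\mathcal B_L$. Taking countably many balls and values of $\theta$ proves (i).

**(ii)** By Egorov's theorem, $T_L\to Z$ uniformly on some set $\mathcal B$ of positive measure. The left side of (5) then tends to zero, so $m_\ell\bar\mu<1$ infinitely often. Hence

$$
\bar\mu M_\ell\le\kappa\qquad\text{for infinitely many }\ell. \tag{6}
$$

Along an orbit converging to $Z$, we have $M_\ell\ge\|Z^{(\ell+1)}\|_*/\|KZ^{(\ell)}\|_*$, and the right side tends to $1/g(Z)$. Together with (6), this proves (ii). ∎

## C Proofs of Theorems 3 and 4

### C.1 Modifying an FFN

Fix a smooth function $\chi$ on $\mathbb R^d$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$.

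**Lemma 6.** *Let $y_1,\dots,y_s$ be distinct points and let $0<\eta<1$. There is $\delta>0$, depending only on $\eta$ and a lower bound for their mutual distances, with the following property. Whenever $y_i',y_i''$ lie within $\delta$ of $y_i$, some smooth map $\tau$ sends each $y_i'$ to $y_i''$, satisfies $\|\nabla\tau-I\|\le\eta$, and is the identity outside a bounded set.*

*Proof.* Let $r$ be one fifth of the lower bound, and put

$$\tau(z)=z+\sum_i\chi\big((z-y_i)/r\big)(y_i''-y_i').$$

The summands have disjoint supports and derivatives of size $O(\delta/r)$. Any sufficiently small $\delta<r$ works. ∎

We call such a map a *bump*. Its condition number tends to $1$ as $\eta\to0$.

**Lemma 7.** *Let $\sigma$ be an FFN with singular values in $[m,M]$, and let $0<\eta<m$. Each of the following changes can be made while keeping all singular values in $[m-\eta,M+\eta]$.*

*(a) Let $p_i$ be finitely many distinct points. Let $A_i$ be matrices with singular values in $[m,M]$ and the same determinant sign as $\nabla\sigma$. We can change $\sigma$ in small balls around the $p_i$ so that it equals $\sigma(p_i)+A_i(z-p_i)$ near $p_i$.*

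*(b) Suppose that $\sigma$ preserves orientation, is affine outside a bounded set, and $1\in[m,M]$. We can change $\sigma$ outside any given ball so that it is the identity outside a larger ball.*

*Proof.* Let $A,A'$ have singular values in $[m,M]$ and determinants of the same sign. They can be joined by a smooth path $A(t)$ of such matrices, with $A(t)=A$ for $t\le0$ and $A(t)=A'$ for $t\ge1$. To see this, take polar decompositions, join the orthogonal factors within their component of $O(d)$, and interpolate the positive factors linearly.

For $r,\delta>0$, define the spiral

$$S(z)=A\big(\delta\log(r/|z|)\big)z,\qquad S(0)=0.$$

It equals $Az$ for $|z|\ge r$ and $A'z$ for $|z|\le re^{-1/\delta}$. With $t=\delta\log(r/|z|)$, its Jacobian is

$$A(t)-\delta\dot A(t)\,zz^\top/|z|^2.$$

For small $\delta$, independent of $r$, this is within $\eta$ of $A(t)$.

For (a), write $\sigma(p_i+z)=\sigma(p_i)+Az+e(z)$, where $A=\nabla\sigma(p_i)$. Replace $e(z)$ by $(1-\chi(z/r))e(z)$. Since $\sigma$ is $C^1$, this changes the Jacobian by $o(1)$ as $r\to0$. The map is now affine for $|z|\le r$. Strictly inside this ball, replace $Az$ by a spiral with inner matrix $A_i$.

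For (b), write $\sigma(z)=A'z+b$ far from the origin. Replace $b$ by $\chi(z/r)b$ with $r$ large, which changes the Jacobian by $O(1/r)$. For $|z|\ge2r$, replace $A'z$ by a spiral with outer matrix $I$ that equals $A'z$ up to radius $3r$. ∎

### C.2 Twisted Products

For $\epsilon\ge0$, an **$\epsilon$-twist** is a linear map $J$ of $\mathbb R^{c\times d}$ that acts on row $x$ by a block $t_xO_x$, where $t_x\in[1,1+\epsilon]$ and $O_x\in SO(d)$. An **$\epsilon$-twisted product** of length $N$ is a map

$$\Pi=J_NK\cdots J_1K$$

in which every $J_\ell$ is an $\epsilon$-twist. The products of a given length form a compact set, and concatenation adds lengths.

**Lemma 8.** *Let $\sigma$ be an FFN with $\sigma(KZ)=Z$, and let $\beta>0$. Suppose that an $\epsilon$-twisted product $\Pi$ of length $N$ has $\|\Pi\|<\beta^N$, and that each of its twists assigns equal blocks to words with equal rows in $KZ$. Then for every*

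$$\kappa>(1+\epsilon)\max\{\operatorname{cond}\sigma,\ \beta M(\sigma)\},$$

*some periodic $\kappa$-network attracts a ball around $Z$ uniformly and exponentially fast. Its FFNs agree with $\sigma$ outside a bounded set.*

*Proof.* Put $m_0=(1+\epsilon)^{-1}\min\{m(\sigma),1/\beta\}$, so that $M(\sigma)/m_0<\kappa$. Choose $\Theta\in O(d)$ with the same determinant sign as $\nabla\sigma$.

For each $\ell\in[N]$, apply Lemma 7(a) with the interval $[m_0,M(\sigma)]$. At the point $(KZ)_x$, prescribe the Jacobian

$$m_0\,\Theta^{\ell}J_{\ell,x}\Theta^{1-\ell},$$

where $J_{\ell,x}$ is block $x$ of $J_\ell$. For small $\eta$, the resulting $N$ FFNs have condition number below $\kappa$.

Each of these layers fixes $Z$ and is affine near $Z$. Applying $\Theta$ to every row commutes with $K$, so the composition of the $N$ layers has linear part $m_0^N\Theta^N\Pi$. Its norm is less than $(m_0\beta)^N\le1$. The composition therefore contracts a small ball around $Z$. Repeat the $N$ layers periodically. ∎

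The next lemma is the only place where bipartiteness is used. Changing signs on one side of the graph turns the most slowly decaying eigenvector of $K$ into the most rapidly decaying one.

**Lemma 9.** *Let $\mathcal G$ be bipartite and let $\epsilon>0$. There is $n_0$ such that, for all nonzero $U,V\in\mathbb R^{c\times d}$, some $\epsilon$-twisted product of length $n_0$ maps $U$ to a nonzero multiple of $V$.*

*Proof.* Let $h\in\{\pm1\}^c$ indicate the two sides of the graph. Each side has mass $1/2$ under both $\boldsymbol\pi$ and $\nu$. It follows that $h$ and $\nu\odot h$ are right and left eigenvectors of $K$ for $\mu_c=\rho_A-\rho_B$. This eigenvalue is simple and is the smallest. Also, $K$ is a primitive stochastic matrix, with a positive stationary vector $\alpha$. Hence, as $n\to\infty$,

$$
K^n\to\mathbf 1\alpha^\top,\qquad \mu_c^nK^{-n}\to h(\nu\odot h)^\top. \tag{7}
$$

Let $a_x=|(KU)_x|$ and $b_x=|V_x|$. Rescale $U$ and $V$ so that $\alpha^\top a=\nu^\top b=1$. Fix a unit vector $e\in\mathbb R^d$. Since $SO(d)$ is transitive on spheres, there are $0$-twists $J_{\rm in}$ and $J_{\rm out}$ with

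$$J_{\rm in}KU=ae^\top,\qquad J_{\rm out}\big((h\odot b)e^\top\big)=V.$$

Put $p=K^na$ and $q=\mu_c^nK^{-n}(h\odot b)$. The nonnegative vectors $a,b$ range over compact sets, so (7) gives $p\to\mathbf 1$ and $q\to h$ uniformly in $U,V$.

Fix $n$, independent of $U,V$, so large that the numbers $|q_x/p_x|$ are positive and within a factor $1+\epsilon$ of each other. Some rotation sends $e$ to $-e$, so some $\epsilon$-twist $J$ maps $pe^\top$ to a positive multiple of $qe^\top$. The product

$$J_{\rm out}K^nJK^nJ_{\rm in}K$$

has length $n_0=2n+1$ and maps $U$ to a positive multiple of $V$. ∎

**Lemma 10.** *Let $\mathcal G$ be bipartite, let $\epsilon>0$, and let $\beta>(1+\epsilon)\bar\mu$. For all large $N$, some $\epsilon$-twisted product of length $N$ has norm less than $\beta^N$.*

*Proof.* For an invertible map $\Pi$ with singular values $s_1\ge\dots\ge s_{cd}$, define

$$\Phi(\Pi)=\sum_{j=1}^{cd-1}\log\|\wedge^j\Pi\|=\sum_{j=1}^{cd-1}\log(s_1\cdots s_j).$$

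Let $\phi_N$ be the minimum of $\Phi$ over $\epsilon$-twisted products of length $N$. This sequence is subadditive and satisfies $|\phi_N|\le CN$. By Fekete's lemma, $\phi_N/N$ has a finite limit.

Let $\Pi$ attain $\phi_N$, and take a singular value decomposition $\Pi=Q_1\Sigma Q_2^\top$. By Lemma 9, some twisted product $R$ of length $n_0$ maps the first column of $Q_1$ to a multiple of the last column of $Q_2$.

The matrix $H=Q_2^\top RQ_1$ is bounded independently of $N$, and its first column vanishes except in the last entry. So its leading $j\times j$ minor vanishes for every $j<cd$.

We have $\Pi R\Pi=Q_1\Sigma H\Sigma Q_2^\top$. The entries of $\wedge^j(\Sigma H\Sigma)$ are

$$\Big(\prod_{i\in I}s_i\Big)\det H_{I,I'}\Big(\prod_{i\in I'}s_i\Big),\qquad |I|=|I'|=j.$$

The entry with $I=I'=[j]$ is zero. In every other entry, at least one of the two products is at most $s_1\cdots s_{j-1}s_{j+1}$. Thus

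$$\|\wedge^j(\Pi R\Pi)\|\le C\,(s_1\cdots s_j)^2\,\frac{s_{j+1}}{s_j}.$$

Take logarithms and sum over $j$. The ratios telescope, giving

$$\phi_{2N+n_0}\le2\phi_N-\log(s_1/s_{cd})+C.$$

Since $\phi_N/N$ converges, $\log(s_1/s_{cd})=o(N)$. Finally,

$$s_{cd}\le|\det\Pi|^{1/(cd)}\le\big((1+\epsilon)\bar\mu\big)^N.$$

Therefore $\|\Pi\|=s_1\le((1+\epsilon)\bar\mu)^Ne^{o(N)}$, which is less than $\beta^N$ for large $N$. ∎

### C.3 Proof of Theorem 3

**Upper bound.** Suppose $\sigma(KZ)=Z$. Then $KZ$ is separating, so the condition on equal blocks in Lemma 8 is vacuous. Given $\kappa>\max\{\operatorname{cond}\sigma,\bar\mu M(\sigma)\}$, apply Lemmas 10 and 8 with $\beta=(1+\epsilon)^2\bar\mu$ and $\epsilon$ small. This gives the required periodic $\kappa$-network.

**Lower bound.** Let $Z$ be a robust limit of a $\kappa$-network, and fix an orbit converging to $Z$. For the infinitely many $\ell$ in (6),

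$$|z^{(\ell+1)}_x-z^{(\ell+1)}_y|\le\frac{\kappa}{\bar\mu}\,\big|(KZ^{(\ell)})_x-(KZ^{(\ell)})_y\big|.$$

Passing to the limit shows that $KZ$ is separating.

Fix $0<\eta<1$ and take a large such $\ell$. Lemma 6 provides bumps with $\tau(KZ)=KZ^{(\ell)}$ and $\tau'(Z^{(\ell+1)})=Z$. The FFN $\sigma=\tau'\circ\sigma^{(\ell)}\circ\tau$ satisfies

$$\sigma(KZ)=Z,\qquad\operatorname{cond}\sigma\le\kappa\Big(\frac{1+\eta}{1-\eta}\Big)^2,\qquad\bar\mu M(\sigma)\le\kappa(1+\eta)^2.$$

Letting $\eta\to0$ proves (3).

**Modes.** If $Z$ is a mode of gain $\mu$, then $KZ$ is a translate of $\mu Z$. Every admissible $\sigma$ in (3) therefore has $M(\sigma)\ge1/\mu$. A similarity attains this value with condition number $1$. ∎

### C.4 Proof of Theorem 4

Form a random $0$-twist $J$ by giving each class an independent uniformly distributed rotation. These rotations have mean zero because $d\ge2$.

For a fixed $U$, let $U_S$ be its restriction to the class $S$, extended by zero. Cross terms between classes vanish in expectation, and a common rotation of all rows commutes with $K$. Hence

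$$\mathbb E\|KJU\|_\nu^2=\sum_S\|KU_S\|_\nu^2\le\beta(Z)^2\|U\|_\nu^2.$$

With independent twists in each layer, a product of length $N$ thus satisfies $\mathbb E\|\Pi U\|_\nu^2\le\beta(Z)^{2N-2}\|KU\|_\nu^2$. Summing over a basis shows that some such product has $\|\Pi\|\le C\beta(Z)^N$.

For any $\beta>\beta(Z)$ and large $N$, apply Lemma 8 with $\epsilon=0$ and the similarity that maps $KZ$ to $Z$. Letting $\beta\downarrow\beta(Z)$ proves the first claim.

For the second, let $f$ be supported on a class. The class contains no edge, so $\langle f,Pf\rangle_\nu=0$. Therefore

$$\|Kf\|_\nu^2=\rho_A^2\|f\|_\nu^2+\rho_B^2\|Pf\|_\nu^2\le(\rho_A^2+\rho_B^2)\|f\|_\nu^2.\qquad∎$$

## D Proof of Theorem 5

Choose $\kappa'<\kappa$ that still satisfies (4). Since cosine is $1$-Lipschitz and all gains are at least $\rho_A-\rho_B$, we have $\mu(j)/\mu(j+2)<\kappa'$ for all $j$. Every odd $j$ is coprime to $c$, so the eigenspace of frequency $j$ contains injective functions.

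We first treat one ring.

**Lemma 11.** *Fix a ring and a separating mode $Y$ of frequency $1$. Some $\kappa'$-network makes a closed ball around $Y$ converge uniformly to a star polygon $Z$ of frequency $k$. It uses finitely many distinct FFNs. Each preserves orientation, is affine outside a bounded set, and has $M\ge1$.*

*Proof.* We take $Y$ exactly to $Z$ in finitely many layers, using two moves.

*Moving within a frequency.* Among geometries of odd frequency $j$, the non-separating ones form a finite union of subspaces of codimension $d\ge2$. Any two separating ones are therefore joined by a path of separating ones. Divide the path into short steps. By compactness and Lemma 6, each step is performed by one layer, whose FFN is multiplication by $1/\mu(j)$ followed by a bump.

*Moving from frequency $j$ to $j+2$.* Let $f,f'$ be injective eigenvectors of these two frequencies, and start from $fe_1^\top$. Multiplication by $1/\mu(j)$ followed by a bump produces $fe_1^\top+\delta f'e_2^\top$ for some small $\delta>0$. Next, repeatedly use the linear FFN

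$$\mu(j+2)^{-1}\operatorname{diag}(1/\kappa',1,\dots,1).$$

Each such layer preserves the second column and multiplies the first by $\mu(j)/(\kappa'\mu(j+2))<1$. The geometry thus approaches the separating mode $\delta f'e_2^\top$. Once it is close enough, one layer consisting of multiplication by $1/\mu(j+2)$ and a bump reaches that mode exactly.

Use these moves to pass through frequencies $1,3,\dots,k$ and arrive at $Z$. The ring is bipartite and $\kappa'>\max\{1,\bar\mu/\mu(k)\}$. We can therefore continue with the periodic network given by Lemmas 8 and 10 for $\sigma(z)=z/\mu(k)$. By continuity, a ball around $Y$ enters its attracted ball.

Outside a bounded set, each FFN used is linear, with positive determinant and norm $1/\mu(j)\ge1$ for some $j$. This gives the remaining claims. ∎

We now combine the networks for the finitely many rings $\omega$ on $[c]$. We first send their geometries to disjoint small balls, and then treat each ball separately. Write $K_\omega$ for the attention matrix of ring $\omega$.

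**Separating the rings.** Almost every $B$ has the following two properties.

- Distinct vectors among the rows of the matrices $K_\omega$ remain distinct after multiplication by $B$.
- For every $\omega$, the frequency-$1$ component of $B$ is separating.

A row of $K_\omega$ identifies a word by its largest entry, and that word's neighbors by its other nonzero entries. Hence the $c$-point sets formed by the rows of $K_\omega B$ differ for different rings.

Let the first FFN be a bump that moves all these points by small generic vectors. The resulting geometries have pairwise distinct means $p_\omega$, because moving a point that belongs to only one of two sets changes only that set's mean. Their frequency-$1$ components remain separating.

Follow this with $n$ identity FFNs. The geometry for ring $\omega$ becomes

$$\mathbf 1p_\omega^\top+\mu(1)^nY_{\omega,n},$$

where $Y_{\omega,n}$ tends, as $n\to\infty$, to a separating mode $Y_\omega$ of frequency $1$.

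**Combining the networks.** Apply Lemma 11 to each $Y_\omega$, obtaining FFNs $\sigma_{\omega,\ell}$ and a ball $\mathcal U_\omega$. One ball $\Omega\subset\mathbb R^d$ contains all rows of all orbits starting in the $\mathcal U_\omega$. By convexity, it also contains those rows after attention.

Put $M_{\omega,\ell}=M(\sigma_{\omega,\ell})$. The map $\sigma_{\omega,\ell}/M_{\omega,\ell}$ has singular values in $[1/\kappa',1]$. Use Lemma 7(b) to change it outside $\Omega$ into a map $\hat\sigma_{\omega,\ell}$ that is the identity for $|z|\ge r$. One radius $r$ serves all these maps, since there are finitely many. Choose $\eta$ in that lemma so that $(1+\eta)/(1/\kappa'-\eta)\le\kappa$.

Define scales by $t_{\omega,0}=\mu(1)^n$ and $t_{\omega,\ell+1}=t_{\omega,\ell}/M_{\omega,\ell}$. They are nonincreasing in $\ell$. Fix $n$ so large that each $Y_{\omega,n}$ lies in the interior of $\mathcal U_\omega$, and the balls of radius $2r\mu(1)^n$ around the $p_\omega$ are disjoint.

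Define the $\ell$-th subsequent FFN by

$$z\mapsto p_\omega+t_{\omega,\ell}\,\hat\sigma_{\omega,\ell}\big((z-p_\omega)/t_{\omega,\ell}\big)$$

on the ball around $p_\omega$, and as the identity elsewhere. It is $C^1$, has condition number at most $\kappa$, and does not depend on which ring is in the prompt.

Suppose the prompt follows ring $\omega$ and the embeddings are close enough to $B$. After the first $n+1$ layers, the geometry is $\mathbf 1p_\omega^\top+t_{\omega,0}Y^{(0)}$ with $Y^{(0)}\in\mathcal U_\omega$. Since $K_\omega\mathbf 1=\mathbf 1$, induction shows that $\ell$ layers later it is

$$\mathbf 1p_\omega^\top+t_{\omega,\ell}Y^{(\ell)},\qquad\text{where }Y^{(\ell+1)}=\sigma_{\omega,\ell}\big(K_\omega Y^{(\ell)}\big).$$

By Lemma 11, $Y^{(\ell)}$ converges to a star polygon of frequency $k$. Such a polygon has mean zero and variance one, so centering and normalizing gives the theorem. ∎
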